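\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fl}{\mathfrak l}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\fb}{\mathbin{\hat{@}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Generic Static Output Feedback]{The Lie Algebra of a Finite
Dimensional Analytic Plant under Generic Static Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which infinitesimal symmetries and invariant
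structures of a nonlinear plant persist under additive static output
feedback. The plant is a locally convergent Chen-Fliess series of finite
Lie rank whose output depends on its input. It is first shown that all
static laws together generate one of three Lie algebras of formal vector
fields: all fields, the divergence free fields, or the Hamiltonian
fields. The main result is that a single generic time-invariant law
already generates this algebra. The law can be taken to be a polynomial
whose degree is bounded in terms of the state dimension. It is then
proved that finitely many coefficients of such a law give an upper bound
on the radius of convergence of the closed-loop series. Hence, every such
plant has a closed loop that fails to converge globally under generic
polynomial feedback of that degree, and its generating series is not even
a shuffle quotient of globally convergent series. Examples show that
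exceptional nonlinear laws exist.
\end{abstract}

\maketitle

\section{Introduction}

Let $F_c$ be a plant described by a Chen-Fliess series \cite{Fl81}, and
let $f_d$ be an analytic memoryless function placed in an additive
feedback loop around it. Venkatesh and Gray \cite{VG} computed the
generating series $c\fb d$ of the closed loop. They showed that the static
laws act on plants as a transformation group and that this action
preserves relative degree and local convergence. They also exhibited one
plant and one law for which global convergence is lost. Two questions
remain. What else does the group preserve? Is the loss of global
convergence peculiar to that plant?

For linear systems the first question was answered by Brockett
\cite{Br76,Br83}. Given a minimal single-input, single-output (SISO) triple
$(A,B,C)$, the closed-loop matrices $A+kBC$ generate, up to scalar
matrices, either the special linear or the symplectic Lie algebra. See
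\cite{Ru} for later work on linear feedback systems. The nonlinear results
closest in spirit allow much more freedom than an output feedback does.
Agrachev and Caponigro \cite{AC} use arbitrary time-varying functions of
the full state. In the work on ensemble control and universal
interpolation in \cite{AS,CLT}, the vector fields are designed or are
themselves generic. Here the plant is fixed and arbitrary, and in the SISO
case only one function of one variable can be chosen. Regarding the second
question, the estimates in \cite{TG,VG} bound the radius of convergence
from below. They do not limit it from above for a given closed loop.

The purpose of this paper is to answer both questions for every locally
convergent plant of finite Lie rank whose output depends on its input. Any
number of inputs and outputs is allowed, and no relative degree is needed.
Let $n$ be the dimension of the strong accessibility distribution of a
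minimal realization. Lie algebras are compared through their Taylor
expansions at the initial state. There are three results.
\begin{enumerate}
\item The static laws together generate one of Cartan's simple algebras
$W_n$, $S_n$, $H_n$. Thus, the only possible constraint common to all
closed loops is an invariant volume or symplectic form
(Theorem~\ref{th:type}).
\item For almost every polynomial law of degree at most
$n\binom{n+3}{3}+2$, the strong accessibility algebra of that one closed
loop is dense in this algebra (Theorem~\ref{th:generic}). The degree must
grow with $n$.
\item For each such law, finitely many of its coefficients bound the
radius of convergence of $c\fb d$ from above, whatever the other
coefficients are. The bound also applies to representations of $c\fb d$
as a shuffle quotient (Theorem~\ref{th:radius}).
\end{enumerate}
The first result is a short application of Cartan's classification of
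primitive Lie algebras. The second is the central one. Its proof must rule
out invariant structures that change with the law, and this is done by
treating the law as a differential indeterminate. The third has the form
of Landau's theorem in function theory \cite{Ha}. Its proof borrows from
H.~Cartan \cite{HC} the idea of estimating a Wronskian in the mean.

Section~\ref{sec:prelim} collects the background on Fliess operators,
realizations and formal vector fields. The algebra generated by all laws is
identified in Section~\ref{sec:type}. A single law is treated in
Section~\ref{sec:generic}, and convergence in Section~\ref{sec:radius}.
Conclusions are drawn in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fliess Operators and Static Feedback}

Let $X=\{x_0,\dots,x_m\}$. A series $c=\sum_{\eta\in X^*}(c,\eta)\eta$ with
coefficients in $\R^\ell$ generates the operator
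$F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$, where $E_\emptyset=1$, $u_0=1$ and
$E_{x_i\eta}[u](t)=\int_0^tu_iE_\eta[u]\,d\tau$. Products of operators
correspond to the shuffle product $\sh$, which has no zero divisors. Put
\[
\|c\|_{\infty,R}=\sup_\eta|(c,\eta)|\frac{R^{|\eta|}}{|\eta|!},\qquad
\rho(c)=\sup\{R:\|c\|_{\infty,R}<\infty\}.
\]
The number $\rho(c)$ will be called the \emph{radius of convergence} of
$c$. The series is \emph{locally convergent} if $\rho(c)>0$. It will be
called \emph{globally convergent} if $\rho(c)=\infty$, that is, if it lies
in $S_\infty^\ell$, the larger of the two global classes in \cite{VG}. It is
known that $\rho(c\sh c')\ge\min\{\rho(c),\rho(c')\}$ \cite{VG}.

A \emph{law} is a locally convergent commutative series $d$ in $\ell$
letters with coefficients in $\R^m$. It is the Taylor series at $0$ of an
analytic map $f_d$. When $c$ is proper, that is, $(c,\emptyset)=0$, the
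closed loop $y=F_c[u+f_d(y)]$ has the generating series $c\fb d$, the
\emph{Wiener-Fliess feedback product} \cite{VG}. Properness is only a
normalization here, since $f_d$ can be expanded about the initial output.

\subsection{Realizations}

Vector fields act on functions as derivations. Analytic vector fields
$g_0,\dots,g_m$, an output map $\bar h$ and a point $\bar z$ \emph{realize}
$c$ if $(c,x_{i_k}\cdots x_{i_1})=g_{i_1}\cdots g_{i_k}\bar h(\bar z)$ for
all words.

\begin{theorem}[\cite{Fl83}; see also \cite{BLM,Is}]
A series has an analytic realization if and only if it is locally
convergent and has finite Lie rank. In that case it has a minimal
realization, unique up to local isomorphism, which satisfies the
accessibility and observability rank conditions at $\bar z$.
\end{theorem}

\begin{definition}
A \emph{plant} is a proper, locally convergent series of finite Lie rank
whose support contains a word that is not a power of $x_0$.
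\end{definition}

It is convenient to straighten out the drift. In a minimal realization, let
$\Sigma$ be the integral manifold through $\bar z$ of the Lie algebra
generated by the fields $\ad_{g_0}^kg_i$, where $k\ge0$ and $i\ge1$. Its
dimension $n$ is called the \emph{order} of the plant. Pulling back $g_i$
and $\bar h$ by the flow $e^{tg_0}$ and restricting to $\Sigma$ gives the
realization
\begin{equation}\label{eq:plant}
\dot t=1,\qquad \dot z=\sum_{i=1}^mb_i(t,z)u_i,\qquad y=h(t,z)
\end{equation}
with initial state $0\in\R^{1+n}$. Since the output depends on the input,
$n\ge1$. The following two conditions are inherited from the minimal
realization.
\begin{enumerate}
\item[(A)] The Lie algebra generated by the fields $\partial_t^kb_i$ spans
all $z$-directions at $0$.
\item[(O)] The differentials in $z$ of the functions obtained from
$h_1,\dots,h_\ell$ by repeatedly applying $\partial_t,b_1,\dots,b_m$ have
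rank $n$ at $0$.
\end{enumerate}
In particular, $d_zh\not\equiv0$. The series $c\fb d$ is realized by
replacing the drift $\partial_t$ with
\[
a_d=\partial_t+\sum_{i=1}^mf_{d,i}(h)\,b_i .
\]
From now on the data are extended holomorphically to a polydisc
$U\subset\C^{1+n}$ on which (A) and (O) hold, and linear spans are taken
over $\C$. A vector field with no $\partial_t$ component is called
\emph{vertical}.

\subsection{Lie Algebras of Formal Vector Fields}

Let $W_n$ be the Lie algebra of formal vector fields at $0\in\C^n$ with the
formal topology. The $j$-jet of $\xi$ is written $\xi^{[j]}$. The fields
preserving a volume form make up $S_n$, and those preserving a symplectic
form make up $H_n$, so $H_2=S_2$. Allowing the Lie derivative of the form to
be a constant multiple of the form gives $CS_n$ and $CH_n$. The fields
preserving a contact distribution make up $K_n$.

A subalgebra is \emph{transitive} if its values at $0$ span $\C^n$. It is
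\emph{primitive} if, in addition, its elements vanishing at $0$ form a
maximal subalgebra. For a transitive algebra that is not primitive there
are formal coordinates $z=(z',z'')$, with both groups nonempty, such that
the algebra maps $\C[[z']]$ into itself \cite{GS}.

\begin{theorem}[\cite{Ca,Gu,GQS}]\label{th:cartan}
After a formal change of coordinates, a closed, primitive, infinite
dimensional subalgebra of $W_n$ is one of $W_n$; $S_n$ or $CS_n$ with
$n\ge2$; $H_n$ or $CH_n$ with $n$ even; $K_n$ with $n\ge3$ odd.
\end{theorem}

Let $\cG$ be $W_n$, $S_n$ or $H_n$ in standard coordinates, and let $\cG_j$
be its subspace of fields with homogeneous coefficients of degree $j$. Two
classical facts will be used \cite{SS}.
\begin{enumerate}
\item[(G1)] Each $\cG_j$ is an irreducible $\cG_1$-module, except when
$\cG=W_n$, $n\ge2$ and $j\ge1$. In that case it is the sum of two
inequivalent irreducible modules, the divergence free fields and the
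polynomial multiples of the Euler field $\sum z_k\partial/\partial z_k$.
\item[(G2)] The Lie algebra $\bigoplus_j\cG_j$ is generated by $\cG_0$ and
$\cG_2$ if $n\ge2$, and by $\cG_0$, $\cG_2$ and $\cG_3$ if $n=1$.
\end{enumerate}
By (G2), a closed subalgebra having the same $3$-jets as $\cG$ equals $\cG$.

\section{The Feedback Algebra of a Plant}\label{sec:type}

This section identifies the Lie algebra that all laws generate together.
For a law $d$, let $\fl_d$ be the span of the \emph{brackets}
\begin{equation}\label{eq:brackets}
\ad_{Y_1}\cdots\ad_{Y_k}b_i,\qquad k\ge0,\quad
Y_1,\dots,Y_k\in\{a_d,b_1,\dots,b_m\}.
\end{equation}
This is the strong accessibility algebra of the closed loop \cite{SJ}. Let
$\fg$ be the smallest Lie algebra that is stable under $\ad_{\partial_t}$
and contains $\psi(h)b_i$ for all $i$ and all polynomials $\psi$. Both
algebras consist of vertical fields. For $p\in U$, restrict these fields to
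the slice $t=\mathrm{const}$ through $p$, expand them at $p$, and take
closures in $W_n$. The results are denoted by $\cL_d(p)$ and $\cG(p)$.

\begin{definition}
The \emph{feedback algebra} of the plant is $\cG=\cG(0)$. The
\emph{closed-loop algebra} of the law $d$ is $\cL_d=\cL_d(0)$.
\end{definition}

Equivalently, $\cG$ is the closed algebra generated by the Taylor
coefficients in $t$ of the fields $\psi(h)b_i$. Hence, it would not grow if
time-varying analytic laws were admitted. In the next lemma $U$ is shrunk,
if $d$ is not a polynomial, so that $a_d$ is defined on it.

\begin{lemma}\label{le:transport}
For every law, $\cL_d(p)\subset\cG(p)$. The flows of $a_d,b_1,\dots,b_m$
carry the algebras $\cL_d(p)$ to one another. Up to a change of
coordinates, neither $\cL_d(p)$ nor $\cG(p)$ depends on $p$. Condition
{\rm(O)} remains true with $a_d$ in place of $\partial_t$.
\end{lemma}

\begin{proof}
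If $d$ is a polynomial, then $\fl_d\subset\fg$. A finite jet of a bracket
involves only a finite jet of $f_d$, so the inclusion holds in general.

The flow of $Y\in\{a_d,b_1,\dots,b_m\}$ maps slices to slices. For
$\xi\in\fl_d$, the $j$-jet at $p$ of
$(e^{sY})^*\xi=\sum_ks^k\ad_Y^k\xi/k!$ lies in the finite dimensional space
of $j$-jets of $\cL_d(p)$. This gives the second claim. The fields $a_d,b_i$
span the same module as $\partial_t,b_i$, so by (A) and Chow's theorem
their flows connect any two points of $U$. The same argument with
$\partial_t,b_i$ applies to $\fg$.

Finally, $\partial_t=a_d-\sum_if_{d,i}(h)b_i$. By induction, each function
in (O) is an analytic function of finitely many of its closed-loop
counterparts.
\end{proof}

The following theorem is the nonlinear counterpart of Brockett's
classification. Lie derivatives $L_b$ and exterior derivatives are taken in
$z$, with $t$ as a parameter.

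\begin{theorem}\label{th:type}
After a formal change of coordinates, the feedback algebra of a plant of
order $n$ is $W_n$, $S_n$ with $n\ge2$, or $H_n$ with $n$ even. Moreover:
\begin{enumerate}
\item $\cG\ne W_n$ if and only if $b_ih=0$ for all $i$ and some formal
volume form $\mu(z)$ satisfies $L_{b_i}\mu=0$ for all $i$.
\item $\cG$ is of type $H_n$ if and only if some formal symplectic form
$\omega(z)$ satisfies $L_{b_i}\omega=0$ and
$d_zh_l\wedge\iota_{b_i}\omega=0$ for all $i,l$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (A), $\cG$ is transitive. Suppose it is not primitive, and choose
coordinates $(z',z'')$ as above. By (A), $b_iz_1'\ne0$ for some $i$. Both
$b_iz_1'$ and $h_l\,b_iz_1'$ lie in $\C[[t,z']]$, so $h_l\in\C[[t,z']]$ for
every $l$. This ring is stable under $\partial_t,b_1,\dots,b_m$, which
contradicts (O). Thus, $\cG$ is primitive.

Let $y=h_l$ be any output with $d_zy\neq0$. Then $y$ is transcendental over
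$\C((t))$, as is seen by differentiating a minimal equation with respect to
$z$. If $b_i\ne0$, the fields $y^kb_i$ are therefore linearly independent
over $\C[[t]]$. So $\cG$ is infinite dimensional, and
Theorem~\ref{th:cartan} applies.

Suppose $\cG=K_n$ with contact form $\vartheta$, and let $b=b_i\ne0$. Both
$b$ and $yb$ are contact fields. Since
$L_{yb}\vartheta=yL_b\vartheta+\vartheta(b)d_zy$, it follows that
$\vartheta(b)\,d_zy\wedge\vartheta=0$. A nonzero contact field has
$\vartheta(b)\ne0$. Hence, $\vartheta$ is proportional to $d_zy$, and
$\vartheta\wedge d\vartheta=0$. This is impossible for $n\ge3$.

In every remaining case other than $W_n$, the elements of $\cG$ have
constant divergence with respect to a volume form. For each $i$ the
functions
\[
\kappa_k=\dv(y^kb_i)=y^k\dv b_i+ky^{k-1}b_iy
\]
then lie in $\C[[t]]$, and $\kappa_0y^2-2\kappa_1y+\kappa_2=0$. By
transcendence, $\kappa_0=\kappa_1=0$. So $\dv b_i=0$ and $b_iy=0$. Outputs
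that do not depend on $z$ are also annihilated by $b_i$. Therefore, every
$\psi(h)b_i$ is divergence free, which excludes $CS_n$ and $CH_n$.

This proves the classification and the necessity in (1). The other
assertions follow from $\dv(\psi b)=\psi\dv b+b\psi$ and
$L_{\psi b}\omega=\psi L_b\omega+d\psi\wedge\iota_b\omega$.
\end{proof}

In particular, every SISO plant of relative degree one has type $W_n$. The
forced pendulum $\ddot\theta+\sin\theta=u$, $y=\theta$, considered in
\cite{VG} has type $H_2$.

\begin{example}
Let $(A,B,C)$ be a minimal linear SISO system with impulse response
$g(t)=Ce^{At}B$. Then $b=e^{-At}B$ and $h=Ce^{At}z$. The type is $W_n$
exactly when $CB\ne0$. A form preserved by all $b(t)$ has constant
coefficients, so (2) requires that
$g(t-s)=\lambda(t)\,\omega(b(t),b(s))$ for some function $\lambda$. Skew
symmetry forces $\lambda$ to be a multiple of $e^{2\alpha t}$, with
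$e^{-\alpha t}g(t)$ odd. Conversely, if such an $\alpha$ exists, the same
formula defines a symplectic form, and the type is $H_n$. Otherwise the
type is $S_n$. Brockett's condition is thus recovered.
\end{example}

\section{Closed-Loop Algebra of a Single Law}\label{sec:generic}

\begin{definition}
A law $d$ is \emph{saturating} for the plant if $\cL_d=\cG$.
\end{definition}

The objective of this section is to show that generic laws are saturating.
The first step is to replace the functions $\partial^\alpha f_{d,i}\circ h$
by indeterminates $\varphi_{i,\alpha}$, where $1\le i\le m$ and
$\alpha\in\mathbb N_0^\ell$. Let $\F_{-1}$ be the field of fractions of the
ring $\mathcal O(U)$ of holomorphic functions, and put
\[
\F_k=\F_{-1}(\varphi_{i,\alpha}:|\alpha|\le k),\qquad \F=\bigcup_k\F_k .
\]
The coordinate derivations extend to commuting derivations of $\F$ by the
rule $\partial\varphi_{i,\alpha}=\sum_l(\partial h_l)\varphi_{i,\alpha+1_l}$,
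where $1_l$ is the $l$-th unit multi-index. For $x\in\F_k$ with $k\ge0$,
define the polynomials in $\tau=(\tau_1,\dots,\tau_\ell)$
\[
\sigma_i^k(x)=\sum_{|\alpha|=k}
\frac{\partial x}{\partial\varphi_{i,\alpha}}\,\tau^\alpha .
\]
They all vanish if and only if $x\in\F_{k-1}$. If the vector field $Y$ has
coefficients in $\F_k$, then $Yx\in\F_{k+1}$, and the chain rule gives
\begin{equation}\label{eq:symbol}
\sigma_i^{k+1}(Yx)=(\tau\cdot Yh)\,\sigma_i^k(x).
\end{equation}
These operations are applied to vectors componentwise. A subspace of $\F^N$
is \emph{defined over} $\F_k$ if its reduced echelon basis has entries in
$\F_k$. The next lemma limits how an invariant subspace can depend on the
law.

\begin{lemma}\label{le:descent}
Let $Y$ be a vector field over $\F_0$ with $Yh\ne0$, and let $\Lambda$ be a
matrix over $\F_s$, $s\ge0$. Any subspace $E\subset\F^N$ that is stable
under $x\mapsto Yx+\Lambda x$ is defined over $\F_{s-1}$.
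\end{lemma}

\begin{proof}
Suppose $E$ is defined over $\F_k$ with $k\ge s$, and let $x$ be an echelon
basis vector. The pivot entries of $Yx$ vanish, so those of $Yx+\Lambda x$
lie in $\F_k$. Since this vector belongs to $E$, all of its entries lie in
$\F_k$. The same is then true of $Yx$. By \eqref{eq:symbol},
$\sigma_i^k(x)=0$ for all $i$. Hence, $E$ is defined over $\F_{k-1}$.
\end{proof}

Put $a=\partial_t+\sum_i\varphi_{i,0}b_i$, and let $\fl$ be the $\C$-span of
the brackets \eqref{eq:brackets} with $a$ in place of $a_d$. Note that
$ah\ne0$, since otherwise $\partial_th=b_ih=0$ for all $i$, and $h$ would be
constant by (A). Some bracket must involve a derivative of the law, as
shown next.

\begin{lemma}\label{le:order}
Some element of $\fl$ has a coefficient outside $\F_0$.
\end{lemma}

\begin{proof}
Let $r\ge1$ be the least integer such that $b_i\partial_t^{r-1}h_l\ne0$ for
some $i,l$. It exists, because otherwise the algebra in (A) would
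annihilate $h$. Fix such a pair, and write $b=b_i$, $y=h_l$ and
$\delta=\partial/\partial\varphi_{i,0}$. The derivation $\delta$ commutes
with the coordinate derivations, and $\delta a=b$.

Assume the lemma is false. Then $\sigma_i^1([a,\xi])=0$ for every
$\xi\in\fl$, and \eqref{eq:symbol} gives
\begin{equation}\label{eq:false}
(ay)\,\delta\xi=(\xi y)\,b .
\end{equation}
Taking $\xi=b$ shows that $by=0$, so $r\ge2$. By minimality,
$a^sy=\partial_t^sy$ for $s<r$. Hence, $ba^{r-1}y\ne0$, and in particular
$ay\neq0$. Put $\xi_k=\ad_a^kb$. Induction on $k$ shows that $\xi_ka^sy$ is
zero for $k+s<r-1$ and equals $(-1)^kba^{r-1}y$ for $k+s=r-1$. Thus, $b$ and
$\xi_1$ are linearly independent over $\F$, and
$\gamma=\xi_{r-1}y/ay$ is nonzero.

By \eqref{eq:false}, $\delta\xi_k=0$ for $k\le r-2$, while
$\delta\xi_{r-1}=\gamma b$ and $\delta\xi_r\in\F b$. Substituting into
$\delta\xi_{k+1}=[b,\xi_k]+[a,\delta\xi_k]$ yields
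\[
[b,\xi_k]=0\quad(k<r-2),\qquad [b,\xi_{r-2}]=\gamma b,\qquad
[b,\xi_{r-1}]\equiv-\gamma\xi_1\pmod{\F b}.
\]
On the other hand, since $\ad_a$ is a derivation,
\[
[\xi_{r-1},b]=\sum_{k=0}^{r-1}(-1)^k\binom{r-1}{k}\ad_a^{r-1-k}[b,\xi_k].
\]
Modulo $\F b$ this reads $\gamma\xi_1=(-1)^rr\gamma\xi_1$, which is
impossible for $r\ge2$.
\end{proof}

The lemmas will be applied to spaces of jets. Let $J^j$ be the space of
polynomial vector fields of degree at most $j$ in an auxiliary variable
$\zeta\in\C^n$, with coefficients in $\F$. Its coordinates are ordered by
increasing degree. A vertical field $\xi$ has the jet
$\xi^{[j]}=\sum_{|\beta|\le j}(\partial_z^\beta\xi)\zeta^\beta/\beta!\in J^j$.
Let $Y$ be a vertical field plus a constant multiple of $\partial_t$. Let
$Y^+$ be the Taylor series in $\zeta$ of its vertical part, with the constant
term removed. Define
\begin{equation}\label{eq:nabla}
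\nabla_Yx=Yx+[Y^+,x],\qquad x\in J^j .
\end{equation}
Here $Y$ acts on the coefficients of $x$, and the bracket is taken in
$\zeta$ and truncated at degree $j$. Expanding $[Y,\xi]$ shows that
$\nabla_Y\xi^{[j]}=[Y,\xi]^{[j]}$. Since such jets span $J^j$, it follows
that $[\nabla_Y,\nabla_{Y'}]=\nabla_{[Y,Y']}$.

Let $L^j\subset J^j$ be the $\F$-span of the jets of $\fl$. Let
$\Gamma^j\subset L^j$ consist of the elements that are homogeneous of
degree $j$, and let $I\subset L^2$ consist of the elements without constant
term. All these spaces are stable under $\nabla_a$ and the $\nabla_{b_i}$.
If $E$ is defined over $\F_{-1}$, then $E(p)$ denotes the span of its echelon
basis evaluated at a point $p$ where the entries are holomorphic.

\begin{lemma}\label{le:jets}
The following statements hold for all $j\ge0$.
\begin{enumerate}
\item $\Gamma^j$ is defined over $\F_0$. It contains an element
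$\theta^j\chi$, where $\theta$ is a nonzero linear form in $\zeta$ and $\chi$
is a nonzero vector, both over $\F$.
\item Let $E$ be $\Gamma^j$ or $I$, and suppose that $E$ is defined over
$\F_0$. Then $E$ is defined over $\F_{-1}$, and $E(p)$ is stable under
truncated brackets with the elements of $\cG(p)$ that vanish at $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The term of degree $k$ in $a^+$ has coefficients in $\F_k$. Formula
\eqref{eq:nabla} involves the terms with $k\le j+1$. On homogeneous fields
of degree $j$ it involves only $k=1$. By Lemma~\ref{le:descent}, $L^j$ is
defined over $\F_j$, and $\Gamma^j$ is defined over $\F_0$.

In particular, $L^j$ is stable under $\partial/\partial\varphi_{i,\alpha}$
whenever $|\alpha|>j$. By Lemma~\ref{le:order}, there are $k\ge1$ and
$\xi\in\fl$ over $\F_k$ with $\sigma_i^k(\xi)\ne0$ for some $i$. Repeated use
of \eqref{eq:symbol} gives
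\[
\sigma_i^{k+j}\big(\xi^{[j]}\big)
=\frac1{j!}\big(\tau\cdot d_zh(\zeta)\big)^j\sigma_i^k(\xi).
\]
This belongs to $L^j$ for every $\tau\in\C^\ell$. Since $d_zh\ne0$, it has the
required form for a suitable $\tau$.

(2) Adding constants to the $\varphi_{i,0}$ is an automorphism of the
differential field $\F$. It changes $a$ by a constant combination of the
$b_i$, so it preserves $\fl$ and $E$. It therefore fixes the echelon basis of
$E$, which consequently does not involve the $\varphi_{i,0}$.

Let $x$ be a vector of this basis. Then $\nabla_ax\in E$ is a polynomial in
the $\varphi_{i,\alpha}$, and each of its coefficients lies in $E$.
Substituting $\varphi_{i,\alpha}=\partial^\alpha f_{d,i}\circ h$ shows that
$\nabla_{a_d}x\in E$ for every polynomial law. Hence, $E$ is stable under
$\nabla_{\partial_t}$ and all $\nabla_{\psi(h)b_i}$, and so under $\nabla_\xi$
for every $\xi\in\fg$. If $\xi(p)=0$, the first term of \eqref{eq:nabla}
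vanishes at $p$. This proves the claim.
\end{proof}

The main theorem can now be proved.

\begin{theorem}\label{th:generic}
Let $c$ be a plant of order $n$, and put $\nu=n\binom{n+3}{3}+2$.
\begin{enumerate}
\item There is a real polynomial $P$ in finitely many coefficients of $d$
such that every law with $P(d)\ne0$ is saturating. It does not vanish
identically on the polynomial laws of degree at most $\nu$.
\item There is a nonzero
$\Delta\in\mathcal O(U)[\varphi_{i,\alpha}:|\alpha|\le\nu]$ such that every
law that is not saturating satisfies the differential equation $\Delta=0$
near the origin, with $\varphi_{i,\alpha}=\partial^\alpha f_{d,i}\circ h$.
\end{enumerate}
\end{theorem}

\begin{proof}
A real point $p$ and a law $d$ determine values of the coefficient
functions and of the $\varphi_{i,\alpha}$. Call $(p,d)$ \emph{regular} if at
these values the echelon bases of $L^0,\dots,L^3$ are finite, the jets of
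the brackets keep their ranks, and the elements $\theta^j\chi$, $j\le3$,
remain nonzero. This holds whenever a certain nonzero element of
$\mathcal O(U)[\varphi]$ does not vanish. So every real $p$ outside a proper
analytic subset belongs to a regular pair with $d$ a polynomial.

Fix a regular pair. For $j\le3$, the space $\Gamma^j(p)$ consists of the
terms of degree $j$ of those elements of $\cL_d(p)$ that have no terms of
lower degree. Put $\cG(p)$ in standard form. By Lemmas~\ref{le:transport}
and~\ref{le:jets}, $\Gamma^j(p)$ is a nonzero $\cG_1$-submodule of $\cG_j$.
If the type is $S_n$, $H_n$ or $W_1$, then (G1) gives $\Gamma^j(p)=\cG_j$, and
(G2) gives $\cL_d(p)=\cG(p)$.

Now let the type be $W_n$ with $n\ge2$. Again $\Gamma^0(p)=\cG_0$. Since
$\theta^j\chi$ is not a multiple of the Euler field, $\Gamma^1(p)$ and
$\Gamma^2(p)$ contain all divergence free fields of their degrees. As $p$ is
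generic, the same holds for $\Gamma^2$ over $\F$.

The claim is that $I$ is defined over $\F_0$. If $b_ih\ne0$ for some $i$,
this follows from Lemma~\ref{le:descent} applied to $\nabla_{b_i}$. Suppose
instead that $b_ih=0$ for all $i$. On jets without constant term, the only
part of the bracket in $\nabla_a$ whose coefficients are not in $\F_1$ is
the bracket with
\[
\frac12\sum_{i,k,l}\varphi_{i,1_k+1_l}\,d_zh_k(\zeta)\,d_zh_l(\zeta)\,b_i .
\]
This quadratic field is divergence free because $d_zh_l(b_i)=0$. Its
bracket with any linear field is also divergence free, and so lies in
$\Gamma^2\subset I$. Hence, $I$ remains stable when this part of $\nabla_a$ is
deleted. Lemma~\ref{le:descent} with $s=1$ proves the claim.

By Lemma~\ref{le:jets}, $I(p)$ is stable under brackets with all quadratic
fields. It contains elements with any prescribed traceless linear part.
Therefore, $\Gamma^2(p)\supset[\mathfrak{sl}_n,\cG_2]=\cG_2$, and (G2) gives
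$\cL_d(p)=\cG(p)$ in this case as well.

It follows that $\dim L^3$ equals the dimension $N\le n\binom{n+3}3$ of the
space of $3$-jets of $\cG$. Consider the span of the $3$-jets of the brackets
\eqref{eq:brackets} with at most $k$ factors $\ad$. If it does not grow from
$k$ to $k+1$, then it is stable under $\nabla_a$ and the $\nabla_{b_i}$, and so
equals $L^3$. Hence, brackets with $k\le N-1$ suffice. Their $3$-jets involve
only the $\varphi_{i,\alpha}$ with $|\alpha|\le N+2\le\nu$. Let $\Delta$ be a
nonzero $N\times N$ minor of these jets. If $\Delta\ne0$ at some pair
$(p,d)$, then $\cL_d(p)$ and $\cG(p)$ have the same $3$-jets. By
Lemma~\ref{le:transport} the same is true at $0$, so $d$ is saturating. This
proves (2).

It also provides a saturating polynomial law $d^0$ of degree at most $\nu$.
Choose $N$ brackets whose $3$-jets at $0$ are independent for $d^0$. A minor
of these jets that is nonzero at $d^0$, regarded as a function of $d$, is
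the polynomial $P$ in (1).
\end{proof}

The following consequence concerns many copies of the closed loop driven
by the same input.

\begin{corollary}
Let $d$ be saturating, and let $k\ge1$. The system formed by $k$ copies of
the closed loop, with a common time $t$ and a common input, satisfies the
strong accessibility rank condition at every tuple $(z^1,\dots,z^k)$ of
initial states near $0$ outside a proper analytic subset.
\end{corollary}

\begin{proof}
Otherwise every $nk\times nk$ determinant formed from vectors
$(\xi(z^1),\dots,\xi(z^k))$, with $\xi\in\fl_d$ restricted to $t=0$, vanishes as
a power series. By continuity the same holds for $\xi\in\cG$. But the
polynomial fields in $W_n$, $S_n$ and $H_n$ take arbitrary values at $k$
distinct points.
\end{proof}

The next example shows that the degree in Theorem~\ref{th:generic} must
grow with $n$. It also shows an invariant structure that changes with the
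law.

\begin{example}
Consider the system with output $y$ and zero initial state
\[
\dot y=u+\tfrac12(\theta_1^2+\cdots+\theta_{n-1}^2),\qquad
\dot\theta_k=y^k,\quad k=1,\dots,n-1 .
\]
It is minimal of order $n$ and has relative degree one, so its type is
$W_n$. For $f_d(y)=\sum_{k=0}^nd_ky^k$, use the volume form with density
$\exp(-\sum_{k=2}^nkd_k\theta_{k-1})$. The input field has divergence $0$, and
the closed-loop drift has the constant divergence $d_1$. All brackets are
then divergence free. So no law of degree at most $n$ is saturating.
\end{example}

\section{Radius of Convergence of the Feedback Product}\label{sec:radius}

This section shows that a saturating law limits the radius of convergence
of $e=c\fb d$. Suppose throughout that $d$ is saturating and that
\begin{equation}\label{eq:quot}
e_2\sh e=e_1,\qquad e_2\ne0,\qquad R_0:=\min\{\rho(e_1),\rho(e_2)\}>0,
\end{equation}
where $e_2$ is a scalar series. The choice $e_2=1$ gives $R_0=\rho(e)$.

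Write $Y_0=a_d$ and $Y_i=b_i$. A \emph{path} is a finite sequence of steps
$w=(i_1,s_1)\cdots(i_k,s_k)$ with indices in $\{0,\dots,m\}$ and complex times.
Its \emph{length} is $|w|=|s_1|+\cdots+|s_k|$. A function of paths is
\emph{holomorphic} if it is holomorphic in the times for each sequence of
indices and is unchanged when a step with time $0$ is deleted. Its first
order \emph{derivatives} are obtained by attaching a step $(i,s)$ at either
end and differentiating at $s=0$. For short paths put
\[
\Phi_w=e^{s_kY_{i_k}}\circ\cdots\circ e^{s_1Y_{i_1}},\qquad
\beta_i(w)=(\Phi_w^*b_i)(0)\in\C^n,\qquad \beta=(\beta_1,\dots,\beta_m).
\]
The first lemma shows that $\beta$ continues as far as $e_1$ and $e_2$
converge, even across poles of the output.

\begin{lemma}\label{le:continue}
The function $\beta$ extends holomorphically to all paths with $|w|<R_0$.
For each $r<R_0$ it is bounded on the set of all paths with $|w|\le r$.
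\end{lemma}

\begin{proof}
For a series $f$ and a polynomial $\pi$, define $(f\pi,\eta)=(f,\eta\pi)$. Then
$\rho(f\pi)\ge\rho(f)$. If $\pi$ is a Lie polynomial, $f\mapsto f\pi$ is a
derivation of the shuffle product. For $|w|<\rho(f)$ define the translate
\[
(f^w,\eta)=\big(f,\ \eta\exp(s_kx_{i_k})\cdots\exp(s_1x_{i_1})\big).
\]
The words of length $j$ in the product of exponentials have coefficients of
total modulus at most $|w|^j/j!$. Summing a binomial series gives
\begin{equation}\label{eq:translate}
\|f^w\|_{\infty,R-r}\le\frac{R}{R-r}\|f\|_{\infty,R},\qquad |w|\le r<R .
\end{equation}
Translation is a shuffle homomorphism, and $(f^w)^{w'}=f^{ww'}$ whenever
$|w|+|w'|<\rho(f)$.

For each vertical vector $v$ at $0$ choose, linearly in $v$, a Lie polynomial
$\pi_v$ whose closed-loop vector field takes the value $v$ at $0$. The
coefficients of $e\pi_v$ are the derivatives along $v$ of the closed-loop
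functions in (O). So $v\mapsto e\pi_v$ is injective. Hence, so is
\[
\Omega(v):=e_2\sh e_2\sh(e\pi_v)=e_2\sh(e_1\pi_v)-e_1\sh(e_2\pi_v),
\]
and $\rho(\Omega(v))\ge R_0$. For short $w$, the series $e^w$ is realized from
the point $\Phi_w(0)$. The chain rule gives $(e\pi_v)^w=e^wx_i$ when
$v=\beta_i(w)$. Thus, $\beta_i(w)$ solves the linear system
\begin{equation}\label{eq:linear}
\Omega(v)^w=e_2^w\sh(e_1^wx_i)-e_1^w\sh(e_2^wx_i)
\end{equation}
in the unknown $v$. Each coefficient of this system is holomorphic for
$|w|<R_0$ and bounded for $|w|\le r$.

Suppose that $\|v_k\|=1$, that $|w_k|\le r$, and that $\Omega(v_k)^{w_k}\to0$
coefficientwise. Fix $R\in\,]r,R_0[$. Cut each $w_k$ into the same number of
pieces of length at most $(R-r)/2$, subdividing steps as needed. By
\eqref{eq:translate}, all the partial translates of $\Omega(v_k)$ are bounded in
the norm $\|\cdot\|_{\infty,R-r}$. By dominated convergence, undoing the last
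piece preserves coefficientwise convergence to $0$. Undoing all the pieces
gives $\Omega(v_k)\to0$, contrary to injectivity.

In particular, the left side of \eqref{eq:linear} is injective in $v$ for
every $w$. The minors of order $n+1$ of the augmented system vanish for short
paths, and hence for $|w|<R_0$. So there is a unique solution, and it is
holomorphic by Cramer's rule. If it were unbounded for $|w|\le r$, dividing
\eqref{eq:linear} by its norm would produce a sequence of the kind just
excluded.
\end{proof}

Let $M_q(w)$ be the maximum of $1$ and the norms of all derivatives of
$\beta$ of order at most $q$ at $w$. The next lemma is where the size of $\cG$
is used. A quantity is called \emph{finitely determined} if it can be kept
the same for all laws that agree with $d$ up to some degree, and for all
$e_1,e_2$. Note that all laws agreeing with $d$ to a sufficiently high degree
are saturating.

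\begin{lemma}\label{le:wronskian}
There are positive integers $N,q$, a constant $K$ and a holomorphic function
$D$ with $D(\emptyset)\ne0$ such that
\begin{equation}\label{eq:wronskian}
\max\{1,\|\beta(w)\|\}^{8N}\,|D(w)|\le K\,M_q(w)^N,\qquad |w|<R_0 .
\end{equation}
The numbers $N$, $q$, $K$ and $D(\emptyset)$ are finitely determined.
\end{lemma}

\begin{proof}
Use coordinates in which $\cG$ is standard. The dimension $N$ of
$\cG^{[j]}=\bigoplus_{k\le j}\cG_k$ grows like $j^n$. So $j$ can be fixed such
that $N\ge17n\binom{n-1+j}{j}$. Choose brackets $\xi_1,\dots,\xi_N$ whose
$j$-jets at $0$ form a basis of $\cG^{[j]}$, and a basis $\mu_1,\dots,\mu_N$ of
the dual space. By Lemma~\ref{le:transport}, $\Phi_w^*\xi$ restricts to an
element of $\cG$ for every $\xi\in\fl_d$. Put
\[
D(w)=\det\big[\mu_k(\Phi_w^*\xi_l)\big],
\]
so that $D(\emptyset)\ne0$.

The derivatives of $\Phi_w^*\xi$ at the initial and final ends of $w$ are
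$[Y_i,\Phi_w^*\xi]$ and $\Phi_w^*[Y_i,\xi]$, respectively. The $j$-jet of a
vertical field is a linear function of the values at $0$ of its brackets
with at most $j$ of the $\xi_l$. Hence, for any bracket $\xi$ and any linear form
$\lambda$ on $j$-jets, $\lambda(\Phi_w^*\xi)$ is a finitely determined linear
combination of components of derivatives of $\beta$. It extends to $|w|<R_0$
and is bounded by a constant times $M_q(w)$ for some $q$.

Let $v\ne0$ be a constant field. The operator $\ad_v$ on $\cG^{[j]}$ lowers
degrees by one. Its kernel consists of fields that are independent of one
coordinate, so it has dimension at most $n\binom{n-1+j}{j}\le N/17$. The dual
space therefore has a Jordan basis of homogeneous forms
\[
\lambda_s\circ\ad_v^k,\qquad 0\le k<k_s,
\]
with at most $N/17$ chains. For $\Xi\in\cG$, the form
$\lambda_s\circ\ad_\Xi^k$ depends only on $j$-jets. It differs from
$\lambda_s\circ\ad_{\Xi(0)}^k$ by forms of lower degree. By block triangularity,
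the determinant of these $N$ forms with respect to $\mu_1,\dots,\mu_N$ equals
$Q_v(\Xi(0))$, where $Q_v$ is a homogeneous polynomial with $Q_v(v)\ne0$. By
the Cauchy-Schwarz inequality,
\[
\deg Q_v=\sum_s\binom{k_s}2\ge\frac{17N-N}2=8N .
\]
Now take $\Xi=\Phi_w^*b_i$. Since pull-backs preserve brackets,
\[
Q_v(\beta_i(w))\,D(w)=\det\big[\lambda_s(\Phi_w^*\ad_{b_i}^k\xi_l)\big],
\]
where the rows are indexed by $(s,k)$ and the columns by $l$. This identity
persists for $|w|<R_0$. Both its right side and $D$ are $N\times N$
determinants of the functions considered above. So both are bounded by a
constant times $M_q^N$.

By compactness, finitely many of the $Q_v$ have no common zero on the unit
sphere. For $\|x\|\ge1$, the largest of their moduli at $x$ is at least a
positive constant times $\|x\|^{8N}$. This proves \eqref{eq:wronskian}.
\end{proof}

Inequality \eqref{eq:wronskian} says that derivatives of $\beta$ are much larger
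than $\beta$. The following elementary estimate shows that this cannot be
true on average.

\begin{lemma}\label{le:cauchy}
For each $k\ge1$ there is a constant $K_k$ such that every vector function $f$
holomorphic on the closed polydisc of radius $\epsilon$ in $\C^k$ satisfies
\[
\log\|\partial_1\cdots\partial_kf(0)\|\le2\bar m-k\log\epsilon+K_k ,
\]
where $\bar m$ is the mean of $\log^+\|f\|$ over the torus
$|s_1|=\cdots=|s_k|=\epsilon$.
\end{lemma}

\begin{proof}
Choose $\kappa\in\,]0,1[$ with $((1+\kappa)/(1-\kappa))^k\le2$. The Poisson
inequality in each variable gives $\log^+\|f\|\le2\bar m$ on the polydisc of
radius $\kappa\epsilon$. Now apply Cauchy's estimate there.
\end{proof}

\begin{theorem}\label{th:radius}
Let $c$ be a plant and $d^0$ a saturating law. There are an integer $k_*$ and a
number $R_*<\infty$ such that
\[
\rho(c\fb d)\le R_*
\]
for every law $d$ that agrees with $d^0$ up to degree $k_*$. More generally,
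for every such $d$, if $e_2\sh(c\fb d)=e_1$ with $e_2$ a nonzero scalar series,
then $\min\{\rho(e_1),\rho(e_2)\}\le R_*$.
\end{theorem}

\begin{proof}
It suffices to give a finitely determined bound on the number $R_0$ in
\eqref{eq:quot}. Assume $R_0>1$. The letter $K$ denotes finitely determined
constants.

For $0\le r<R_0$, let $\mathcal J_r$ be the set of Borel probability measures
$\mu$ on paths that are carried by paths of length at most $r$ with a bounded
number of steps, and that satisfy
\[
\int\log|D|\,d\mu\ge\log|D(\emptyset)| .
\]
It contains the point mass at the empty path. Define
\[
T(r)=\sup_{\mu\in\mathcal J_r}\int\log^+\|\beta\|\,d\mu .
\]
This function is nondecreasing, and it is finite by Lemma~\ref{le:continue}.

Let $\mu\in\mathcal J_r$ and $0<\epsilon\le1$ with $r+\epsilon<R_0$. For each path
$w$, select the first derivative of order at most $q$, in some fixed
ordering, that has the largest norm at $w$. Attach to $w$ the steps that
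define this derivative. Give them independent times, uniformly distributed
on the circle of radius $\epsilon/q$. This turns $\mu$ into a measure $\mu'$.
Since $\log|D|$ is subharmonic in each time, $\mu'\in\mathcal J_{r+\epsilon}$.
Applying Lemma~\ref{le:cauchy} at each $w$ and integrating gives
\[
\int\log M_q\,d\mu\le2T(r+\epsilon)+K(1-\log\epsilon).
\]
Now take logarithms in \eqref{eq:wronskian}, integrate, and divide by $8N$.
The result is
\[
T(r)\le\tfrac14T(r+\epsilon)+K(1-\log\epsilon).
\]
If $r+1<R_0$, iterating with $\epsilon=1/2,1/4,\dots$ yields, for every $j$,
\[
T(r)\le4^{-j}T(r+1)+K\sum_{k\ge1}4^{1-k}(1+k\log2).
\]
Hence, $T(r)\le K$ for all $r<R_0-1$.

Finally, $[\cG,\cG]$ contains fields that do not vanish at $0$. So some bracket
$\xi$ in \eqref{eq:brackets} with $k\ge1$ has $\xi(0)\ne0$. This vector is
finitely determined, and it is a derivative of order $k$ of some $\beta_i$ at
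the empty path. The uniform measure on the corresponding paths with $k$
times of modulus $r/k$ belongs to $\mathcal J_r$. By Lemma~\ref{le:cauchy},
\[
k\log(r/k)\le2T(r)+K_k-\log\|\xi(0)\|\le K,\qquad 0<r<R_0-1 .
\]
This bounds $R_0$.
\end{proof}

Combining Theorems~\ref{th:generic} and~\ref{th:radius} extends the
counterexample in \cite{VG} to all plants.

\begin{corollary}\label{co:global}
Let $c$ be a plant of order $n$. For every polynomial law $d$ of degree at most
$n\binom{n+3}3+2$ outside a proper algebraic subset, $c\fb d$ is neither
globally convergent nor a shuffle quotient of globally convergent series.
Every law for which $c\fb d$ is such a quotient satisfies the differential
equation $\Delta=0$ of Theorem~\ref{th:generic}.
\end{corollary}

It might be expected that only affine laws can escape. The last example
shows otherwise.

\begin{example}\label{ex:exception}
Let $c$ be the generating series of
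\[
\dot z_1=z_2,\qquad \dot z_2=z_3+(1+\alpha z_1)u,\qquad
\dot z_3=-\lambda z_2u,\qquad y=z_1,
\]
with $z(0)=0$. The system is affine in the state, so $c$ is rational and
globally convergent. Suppose that $((1+\alpha y)f_d)'=\lambda f_d$. Replace $u$ by
$u+f_d(y)$, and put $\tilde z_3=z_3+(1+\alpha y)f_d(y)$. Then
\[
\dot z_2=\tilde z_3+(1+\alpha z_1)u,\qquad \dot{\tilde z}_3=-\lambda z_2u .
\]
The feedback has changed only the initial state, so $c\fb d$ is again
rational. Taking $\alpha=0$ gives the laws $f_d=\kappa e^{\lambda y}$. Taking
$\alpha=1$ and $\lambda=k+1$ gives $f_d=\kappa(1+y)^k$. In both cases global
convergence is preserved for every gain $\kappa$.
\end{example}

\section{Conclusions}\label{sec:concl}

For a locally convergent, input dependent plant of finite Lie rank, static
output feedback was shown to generate the algebra of all, all divergence
free, or all Hamiltonian formal vector fields. One generic polynomial law,
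of degree bounded in terms of the order, generates the same algebra.
Finitely many coefficients of such a law bound the radius of convergence of
the closed loop, so no such plant stays globally convergent under all
polynomial feedback. The Lie algebraic statements are local and give
accessibility rather than controllability. The degree bound and the constant
$R_*$ were not optimized. Plants of infinite Lie rank are not covered. It is
also left open which entire laws, besides the affine ones and those in
Example~\ref{ex:exception}, preserve the global convergence of some SISO
plant.

\end{document}
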